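# The Tradeoff Between Congestion and the Number of Paths in Multi-Path Routing

Claude

*Autonomous unpublished manuscript*

Abstract— **Any $k$ demands in a network with $m$ edges can be routed at the optimum congestion $C^*$ on $k+m$ paths. We ask how many of the $m$ extra paths are still needed if congestion $\alpha C^*$ is acceptable. For arbitrary demands the worst case is exactly $\lceil m/\alpha\rceil-1$. If no demand exceeds $C^*c_{\min}/L$, where $c_{\min}$ is the smallest capacity, then $3H\exp(-H)\,m$ extra paths suffice whenever the Chernoff exponent $H=L(\alpha\ln\alpha-\alpha+1)$ is at least 1. For $L\ge1$ and $\alpha$ bounded away from 1, this is tight up to a factor polynomial in $H$. For arbitrary demands and a hard budget of $k+\lfloor m/\gamma\rfloor$ paths, $\gamma\ge16$, we approximate the best congestion within that budget to a factor $O(\log\gamma/\log\log\gamma)$. For large constant $\gamma$ this order is optimal unless NP $\subseteq$ BPP. The algorithms are deterministic and run in polynomial time. All results hold for both directed and undirected networks.**

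## I. Introduction

An operator of a transport network pays for every path that has to be set up and monitored. One path per demand is the cheapest layout to operate, but it can balance load badly. Mirrokni, Thottan, Uzunalioglu and Paul [18] bounded the price of optimal balance: their algorithm *SimPol* routes $k$ demands over $m$ edges at optimum congestion using at most $k+m$ paths.

### A. Problem Motivation

A network with spare capacity does not need optimum congestion. For this reason, [18] also relaxes the congestion by a factor $\alpha$ and minimizes the number of paths with an integer program. In their simulations, $\alpha=1.5$ removes most of the extra paths. This step has no guarantee on the paths saved or on the running time.

We ask what that guarantee should be: *what replaces $k+m$ at congestion $\alpha$ times the optimum?* The two ends of the tradeoff are classical. At $\alpha=1$, a basic solution has up to one extra path per edge. At the other end, randomized rounding [20] needs no extra paths once the Chernoff bounds for overloading the edges sum to less than 1. We show that the same sum governs the range in between. When it exceeds 1, it still bounds the number of extra paths, up to a lower order factor.

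**Contributions of our work:**

- For arbitrary demands, $k+\lceil m/\alpha\rceil-1$ paths suffice. This is best possible for all $k$, $m$ and $\alpha\ge1$ (Theorem 3.1).
- For demands of size at most $C^*c_{\min}/L$ and $H\ge1$, we need at most $3H\exp(-H)\,m$ extra paths (Corollary 4.3). For all $L\ge1$ and $\alpha>1$, some instances need $\Omega((\alpha L)^{-8}\exp(-H)\,m)$ (Theorem 5.2).
- For arbitrary demands and $\gamma\ge16$, we give an $O(\log\gamma/\log\log\gamma)$-approximation for minimum congestion on $k+\lfloor m/\gamma\rfloor$ paths (Theorem 4.4). Hardness of the same order holds for large constant $\gamma$, under randomized reductions (Theorem 5.3).

Section II defines the problem and reviews earlier work. Section III treats arbitrary demands, and Section IV treats small demands and hard budgets. Section V proves the lower bounds. Sections VI and VII contain a discussion and conclusions.

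## II. Problem Formulation

The network has $m$ edges with capacities $c_e>0$. It may be directed or undirected and may have parallel edges. Demand $j\in\{1,\dots,k\}$ asks for $d_j>0$ units from $s_j$ to a reachable node $t_j\ne s_j$. Demands may share endpoints. Inputs to algorithms are rational.

A *routing* $y$ assigns a fraction $y^j_r\ge0$ to each simple $s_j$–$t_j$ path $r$, with $\sum_r y^j_r=1$ for each $j$. The load of edge $e$ is
$$\ell_e(y)=\sum_j d_j\sum_{r\ni e}y^j_r .$$
The congestion of $y$ is $\max_e\ell_e(y)/c_e$, and $C^*$ is its minimum over all routings. The number of paths of $y$ is its number of nonzero entries. We write this number as $k+\mathrm{ex}(y)$ and call $\mathrm{ex}(y)$ the *excess*. We study two objectives.

- **Minimizing Excess:** Given $\alpha\ge1$, find a routing of small excess with congestion at most $\alpha C^*$.
- **Minimizing Congestion on a Budget:** Given an integer $x\ge0$, minimize the congestion subject to $\mathrm{ex}(y)\le x$. The optimum is $\mathrm{OPT}_x$. An approximation algorithm must respect the budget exactly.

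The *granularity* of an instance is $C^*c_{\min}/d_{\max}$. If capacities are scaled so that $C^*=1$, granularity at least 1 is the usual assumption $d_{\max}\le c_{\min}$. For parameters $L>0$ and $\alpha>1$, we always write
$$H=L(\alpha\ln\alpha-\alpha+1).$$

### A. Complexity Issues and Related Work

The $k+m$ bound [18] counts the nonzero variables of a basic solution, as does the label bound of Applegate and Thorup [3]. The budget $x=0$ is the unsplittable flow problem. Randomized rounding [20], derandomized in [19], approximates it within $O(\log m/\log\log m)$. Baier, Köhler and Skutella [5] and Martens and Skutella [17] limit the paths of each demand separately. In our problem the algorithm decides which demands to split.

Total budgets have been studied in more restricted settings. Braun and Schmidt [8] bound the makespan on identical machines in terms of the number of preemptions. Kumar and Swamy [13] trade the total number of paths against additive error for single-source flows.

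The closest techniques are the partial coloring walk of Lovett and Meka [16] and the sub-isotropic rounding of Bansal [6]. The latter maintains hard linear constraints along with Bernstein-type tail bounds, whose exponent it divides by at least 20. Harris et al. [11] obtain near-independence by leaving some variables fractional. These results suggest an excess of the form $m\exp(-\Omega(H))$. Our bound loses no constant factor in the exponent. It uses a power of Raghavan's pessimistic estimator [19]. Rounding along concave directions of an estimator appears in Harvey and Olver [12], and our Lemma 4.1 is a block form of a trace argument from discrepancy theory [7], [14].

Our lower bounds use the canonical paths and random high-girth networks of Andrews and Zhang [2] and Andrews et al. [1]. Using shared edges to test the consistency of labels also comes from that line of work, including [9]. Those papers bound gaps and hardness for unsplittable routing in terms of the network size. We need a bound on the excess per edge, precise enough to identify its exponent.

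## III. A Polynomial Time Framework for Arbitrary Demands

Relaxing the capacities does not by itself remove paths, since the relaxed LP can have vertices at which many edges are full. We add an objective that charges for full edges:

$$\text{Minimize}\quad \sum_e \frac{\ell_e(y)}{\alpha C^*c_e}\tag{1}$$
$$\sum_{r\in R_j}y^j_r=1,\qquad y^j_r\ge0\qquad\forall j,\ r\in R_j\tag{2}$$
$$\ell_e(y)\le\alpha C^*c_e\qquad\forall e\tag{3}$$

Here $R_j$ is a set of candidate paths. An edge is *tight* if (3) holds with equality. The framework has three steps.

- **Initial routing:** Compute a routing $y^0$ of congestion $C^*$ with *SimPol*. Let $R_j$ be its paths for demand $j$.
- **Relaxation:** Find an optimal basic solution $y$ of (1)–(3).
- **Boundary case:** If exactly $m/\alpha$ edges are tight, keep only the paths and edges used by $y$. Find an optimal basic solution of the LP that minimizes the congestion $C$ on these paths.

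**Theorem 3.1:** For every $\alpha\ge1$, a routing with congestion at most $\alpha C^*$ and at most $k+\lceil m/\alpha\rceil-1$ paths can be found in polynomial time. For all $k$, $m$ and $\alpha$, some instance requires this many paths.

*Proof:* Let $\nu$ edges be tight for $y$. With slack variables the LP has $k+m$ equations, and $m-\nu$ slacks are positive. Hence $y$ uses at most $k+\nu$ paths. Each tight edge contributes 1 to (1), while $y^0$ is feasible with value at most $m/\alpha$. So $\nu\le m/\alpha$, and we are done if the inequality is strict.

If $\nu=m/\alpha$, all other edges have load zero. The last LP then has $k+\nu$ equations, and one of its nonzero variables is $C$. Its solution has at most $k+\nu-1$ paths and no more congestion than $y$.

For the lower bound, let $p=\lceil m/\alpha\rceil-1$, so that $p\alpha<m$. Join two nodes by $m$ unit edges. Place $k$ demands of total size $m$ between them, with $d_1>p\alpha$. Then $C^*=1$, and at congestion $\alpha$ the first demand needs at least $p+1$ paths. ■

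Equivalently, for $0\le x<m$, the supremum of $\mathrm{OPT}_x/C^*$ over all instances with $m$ edges is $m/(x+1)$.

## IV. Extensions to the Framework

The objective (1) counts tight edges in the way Markov's inequality counts large values. For small demands we replace it by a Chernoff-type objective.

### A. Small Demands

Suppose we are given a routing $y^0$ and numbers $\delta_e>0$ such that, for every edge $e$,
$$\ell_e(y^0)\le L\delta_e,\qquad d_j\le\delta_e\ \text{ whenever } y^0 \text{ sends part of demand } j \text{ through } e.\tag{4}$$
Let $\mathcal P$ be the polytope of routings on the paths of $y^0$ with $\ell_e(y)\le\alpha L\delta_e$ for all $e$. An edge is now tight if it meets this bound, and $\nu(y)$ is the number of tight edges. Define
$$f_{ej}(y)=\frac{d_j}{\delta_e}\sum_{r\ni e}y^j_r,\qquad 
\Phi_e(y)=\alpha^{-\alpha L}\prod_j\bigl(1+(\alpha-1)f_{ej}(y)\bigr).$$
By (4), $f_{ej}\in[0,1]$ on $\mathcal P$. For $f\in[0,1]$ we have $\alpha^f\le1+(\alpha-1)f\le\exp((\alpha-1)f)$. Therefore
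$$\Phi_e(y^0)\le\exp(-H),\qquad \Phi_e(y)\ge1\ \text{ if } e \text{ is tight for } y.\tag{5}$$

A minimizer of $\sum_e\Phi_e$ thus has few tight edges. However, it need not be a vertex of $\mathcal P$, so this does not bound its excess. We instead take $0<\theta<1$ and use
$$\Psi(y)=\sum_e\Phi_e(y)^\theta .$$
We show that $\Psi$ has nonpositive curvature on a $1-\theta$ fraction of the available dimensions.

Fix $y\in\mathcal P$. Let $U_j$ be the space of zero-sum vectors supported on the paths that $y$ uses for demand $j$. Then $U=U_1\oplus\dots\oplus U_k$ has dimension $\mathrm{ex}(y)$. For $u=u_1+\dots+u_k\in U$, put
$$g_{ej}(u)=\frac{(\alpha-1)f_{ej}(u)}{1+(\alpha-1)f_{ej}(y)},\qquad 
A(u)=\sum_e\Phi_e(y)^\theta\Bigl(\sum_jg_{ej}(u)\Bigr)^2 .$$
We have $\Phi_e(y+zu)=\Phi_e(y)\prod_j(1+zg_{ej}(u))$, and $g_{ej}(u)$ depends only on $u_j$. So the second derivative of $z\mapsto\Psi(y+zu)$ at zero is
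$$\Psi''(u)=\theta\Bigl(\theta A(u)-\sum_jA(u_j)\Bigr).\tag{6}$$

**Lemma 4.1:** Let $A$ be a positive semidefinite quadratic form on $U=U_1\oplus\dots\oplus U_k$, and let $B(u)=\sum_jA(u_j)$. For $0<\theta<1$, we have $\theta A\le B$ on a subspace of dimension at least $(1-\theta)\dim U$.

*Proof:* In each $U_j$ choose a basis that diagonalizes the restriction of $A$, with diagonal entries 0 or 1. By semidefiniteness, the basis vectors with entry 0 lie in the kernels of both $A$ and $B$. On the span of the other $D$ basis vectors, $B$ is the identity matrix and $A$ has unit diagonal, hence trace $D$. At most $\theta D$ of its eigenvalues exceed $1/\theta$. The remaining eigenvectors and the kernel vectors span the required subspace. ■

Keeping the tight edges tight imposes $\nu(y)$ linear equations on $u$. If $(1-\theta)\,\mathrm{ex}(y)>\nu(y)$, the subspace of Lemma 4.1 contains a nonzero solution. Starting from $y^0$, we therefore repeat the following steps.

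- **Test:** Stop if $(1-\theta)\,\mathrm{ex}(y)\le\nu(y)$.
- **Direction:** Find a nonzero $u\in U$ with $\Psi''(u)\le0$ that preserves the loads of the tight edges.
- **Move:** Take a small step within $\mathcal P$ along $u$ or $-u$, so as to decrease $\Psi(y)-\varepsilon\|y\|_2^2$ for a small $\varepsilon>0$.

The Appendix fixes the step size and the numerical precision. It proves that the procedure stops in polynomial time with
$$\Psi(y)\le\Psi(y^0)+0.01.\tag{7}$$

**Theorem 4.2:** Suppose that (4) holds and $H\ge1$. In deterministic polynomial time we can find a routing $y$ on the paths of $y^0$ with $\ell_e(y)\le\alpha L\delta_e$ for all $e$ and
$$\mathrm{ex}(y)\le3H\exp(-H)\,m .$$

*Proof:* Choose a rational $\theta=1-\kappa/H$ with $0.9\le\kappa<1$, and let $y$ be the output. By (5) and (7),
$$\nu(y)\le\Psi(y)\le m\exp(\kappa-H)+0.01 .$$
Since $\nu(y)$ is a nonnegative integer, $0.99\,\nu(y)\le m\exp(\kappa-H)$. The stopping rule gives
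$$\mathrm{ex}(y)\le\frac{H}{\kappa}\,\nu(y)\le\frac{\exp(\kappa)}{0.99\,\kappa}\,H\exp(-H)\,m ,$$
and the leading fraction is less than 3. ■

Taking an optimal $y^0$ and $\delta_e=C^*c_e/L$ gives the following.

**Corollary 4.3:** If the granularity is at least $L$ and $H\ge1$, a routing with congestion at most $\alpha C^*$ and at most $k+3H\exp(-H)\,m$ paths can be found in deterministic polynomial time.

### B. A Hard Budget on the Number of Paths

We now drop the assumption on demand sizes and compete with $\mathrm{OPT}_x$, which may be much larger than $C^*$. Half of the budget is spent on cutting large demands into pieces, and half on rounding.

Fix a trial congestion $C$. For a path $r$ of demand $j$, let
$$\rho^j_r=\frac{d_j}{C\min_{e\in r}c_e}.$$
The *price* of $r$ is $\rho^j_r$ if $\rho^j_r>1$, and zero otherwise. The price of a routing $y$ is the sum of these prices weighted by $y^j_r$.

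A minimum price routing of congestion at most $C$ can be found by an edge-based LP. Give each demand one flow for each capacity value $c$, restricted to edges of capacity at least $c$ and priced as if its bottleneck were $c$. The values of these flows must sum to the demand. Every routing of congestion at most $C$ gives an LP solution of the same price. Decomposing an LP solution into paths does not increase its price.

- **Pricing:** Try $C=C^*,2C^*,4C^*,\dots$ until the minimum price is at most $2x$. Let $a_j$ be the price paid by demand $j$.
- **Filtering:** In the manner of Lin and Vitter [15], discard the paths with $\rho^j_r>\max\{1,2a_j\}$ and rescale the remaining fractions.
- **Cutting:** Replace demand $j$ by $\lfloor a_j/4\rfloor+1$ equal demands, each routed with these fractions.
- **Rounding:** Apply Theorem 4.2 with $\delta_e=8Cc_e$ and $L=1/4$.

**Theorem 4.4:** Let $x\ge0$ be an integer and $\gamma=\max\{16,m/(x+1)\}$. For arbitrary demands, a routing with at most $k+x$ paths and congestion $O(\log\gamma/\log\log\gamma)\cdot\mathrm{OPT}_x$ can be found in deterministic polynomial time.

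*Proof:* Suppose $C\ge\mathrm{OPT}_x$, and let $y$ attain $\mathrm{OPT}_x$. The bottleneck edge of each path gives $y^j_r\rho^j_r\le1$. An unsplit demand therefore pays nothing, and a demand with $p\ge2$ paths pays at most $p\le2(p-1)$. The total price is at most $2x$. Hence pricing stops with $C\le2\,\mathrm{OPT}_x$. It takes $O(\log 2m)$ trials, because $\mathrm{OPT}_x\le mC^*$ by Theorem 3.1.

By Markov's inequality, filtering discards at most half of each demand. The loads become at most $2Cc_e=L\delta_e$. Cutting adds at most $\sum_ja_j/4\le x/2$ demands. Since
$$\frac{\max\{1,2a_j\}}{\lfloor a_j/4\rfloor+1}\le8,$$
every piece that uses $e$ has size at most $8Cc_e$. Thus (4) holds.

Let $\alpha\ge2$ be the least integer with $H\ge2\ln(6\gamma)$. Then $\alpha=O(\log\gamma/\log\log\gamma)$. As $H<\exp(H/2)$, the excess after rounding is less than
$$3m\exp(-H/2)\le m/(2\gamma)\le(x+1)/2 .$$
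Being an integer, it is at most $x/2$. We use at most $k+x$ paths in all, and the congestion is at most $2\alpha C\le4\alpha\,\mathrm{OPT}_x$. ■

## V. Lower Bounds

### A. Test Networks

Both lower bounds come from one construction. Let $Z$ be a finite set of *variables*, each with labels $1,\dots,q$. A *test* is an $n$-tuple of *slots* $(v_1,a_1),\dots,(v_n,a_n)$, each consisting of a variable and a label. Repetitions are allowed.

Let $h\ge2$ be an integer and $0<\eta,\tau\le1$. Call numbers $p(v,a)\ge0$ *admissible* if
$$\sum_ap(v,a)\le1\ \text{ for all } v,\qquad \sum_{v,a}p(v,a)\ge(1-\eta)|Z|.$$
Given a nonempty list $\mathcal T$ of tests, draw one uniformly and activate each of its slots $(v,a)$ independently with probability $p(v,a)$. We call $\mathcal T$ *$(h,\eta,\tau)$-sound* if, for every admissible $p$, at least $h$ slots are active with probability at least $\tau$.

**Lemma 5.1:** From $\mathcal T,h,\eta,\tau$ one can randomly construct a network, directed or undirected as desired, with unit demands. Each demand $j$ is a copy of a variable and has *canonical paths* $P(j,1),\dots,P(j,q)$. The following hold.

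(a) Each edge lies either on a single canonical path, or on exactly the canonical paths $P(j_1,a_1),\dots,P(j_n,a_n)$ for some test $((v_i,a_i))_{i\le n}$ of $\mathcal T$, where $j_i$ is a copy of $v_i$.

(b) If $\mathcal T$ is $(h,\eta,\tau)$-sound, then with probability at least $3/4$, every routing with all loads below $h$ has excess greater than $\eta\tau m/(200qnh)$.

For fixed $q,n,h,\eta,\tau$ the construction takes polynomial time.

The proof is in the Appendix. Part (b) applies to all routings, including those that use non-canonical paths.

### B. The Exponent for Small Demands

**Theorem 5.2:** There is an absolute constant $c>0$ with the following property. For all $L\ge1$ and $\alpha>1$, there are directed and undirected instances of granularity $L$ in which every routing of congestion at most $\alpha C^*$ has excess at least
$$c\,(\alpha L)^{-8}\exp(-H)\,m .$$

*Proof:* Put $h=\lfloor\alpha L\rfloor+1$, $n=h^2$, $q=\lceil n/L\rceil\le n$ and $\eta=1/h$. Take one variable, and let $\mathcal T$ contain all $q^n$ tests. For admissible $p$, the slots of a random test are independently active, each with probability at least $\beta=(1-1/h)/q$. Since $L<h$,
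$$\frac Ln\cdot\frac{1-1/h}{1+1/h}\le\beta\le\frac Ln .$$
We use $\binom nh\ge(n-h)^h/h!$, $(1-1/h)^h\ge1/4$, $(1-L/n)^{n-L}\ge\exp(-L)$ and $h!\le\mathrm e\sqrt h\,(h/\mathrm e)^h$. The probability of at least $h$ active slots is at least
$$\binom nh\beta^h(1-\beta)^{n-h}\ \ge\ \frac{L^h\exp(-L)}{16\,\mathrm e\,h!}\ \ge\ \frac{\exp(\psi(h))}{120\sqrt h},$$
where $\psi(z)=z\ln(\mathrm eL/z)-L$. Now $\psi(\alpha L)=-H$, and $\psi'(z)=\ln(L/z)\ge-\ln h$ on $[\alpha L,h]$, an interval of length at most 1. So $\mathcal T$ is sound with $\tau=\exp(-H)/(120h^{3/2})$.

Take a network satisfying Lemma 5.1(b), and give every edge capacity $L$. Splitting each demand evenly over its canonical paths gives loads at most $n/q\le L$. Add one separate edge of capacity $L$, with $\lceil L\rceil$ equal demands of total size $L$ between its ends. Now $C^*=1$ and the granularity is $L$.

Congestion at most $\alpha$ forces all loads below $h$. The excess is then greater than $\exp(-H)(m-1)/(24000h^{15/2})$. Since $h\le2\alpha L$, the theorem follows. ■

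For fixed $\epsilon>0$ and $\alpha\ge1+\epsilon$, we have $\alpha L=O_\epsilon(H)$. In this range Theorem 5.2 and Corollary 4.3 differ by a factor polynomial in $H$.

### C. Hardness on a Budget

We use the following consequence of the PCP theorem [4] and parallel repetition [21], in the regular form of [10]. A *Label Cover* instance is a biregular bipartite graph with sides $Z$ and $W$. Each side has a label set, and the labels for $Z$ are $1,\dots,q$. Each edge $vw$ has a map $\pi_{vw}$ from the labels of $v$ to those of $w$. A labeling $\sigma$ satisfies $vw$ if $\pi_{vw}(\sigma(v))=\sigma(w)$.

There is an absolute constant $c_0$ such that, for every fixed $0<\delta<1/2$ and some $q\le\delta^{-c_0}$, it is NP-hard to distinguish two cases. In the YES case, some labeling satisfies all edges. In the NO case, none satisfies more than a $\delta$ fraction.

**Theorem 5.3:** There is an absolute constant $c>0$ such that the following holds for every sufficiently large constant $\gamma$. Unless NP $\subseteq$ BPP, no polynomial time algorithm approximates $\mathrm{OPT}_{\lfloor m/\gamma\rfloor}$ within $c\log\gamma/\log\log\gamma$. This holds for directed and for undirected networks, with unit demands and capacities.

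*Proof:* Fix $h\ge2$, and take a Label Cover instance with $\delta=1/(2h^2)$. List all choices of a vertex $w\in W$, neighbors $v_1,\dots,v_h$ of $w$ (repetitions allowed), and labels $a_1,\dots,a_h$ whose projections $\pi_{v_iw}(a_i)$ are pairwise distinct. Each choice gives a test $((v_i,a_i))_{i\le h}$. Apply Lemma 5.1 with $n=h$, $\eta=1/(4h)$ and $\tau=q^{-h}/2$, and use unit capacities. If the list is empty we answer YES, since the argument below shows that it is nonempty in the NO case.

In the YES case, let $\sigma$ satisfy all edges, and route each copy $j$ of $v$ on $P(j,\sigma(v))$. In any test, a slot whose path is used projects to $\sigma(w)$, so there is at most one such slot. By Lemma 5.1(a), this routing has congestion 1 and no excess.

In the NO case we prove soundness. Let $p$ be admissible. Choose $w$ uniformly, and choose $v_1,\dots,v_h$ independently and uniformly among its neighbors. Draw labels $b_i$ independently from $p(v_i,\cdot)$, leaving $b_i$ undefined with the remaining probability. Each $v_i$ is uniform in $Z$, so some $b_i$ is undefined with probability at most $h\eta=1/4$.

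For $i\ne i'$, the probability that $b_i$ and $b_{i'}$ are defined and have equal projections is at most $\delta$. To see this, label each $v$ from $p(v,\cdot)$, and label each $w$ by projecting a fresh sample from a random neighbor. Fill undefined labels arbitrarily. The expected fraction of satisfied edges is at least the probability in question.

Hence, with probability at least $1-\frac14-\binom h2\delta\ge\frac12$, all $b_i$ are defined and have distinct projections. Independent uniform labels $a_i$ all equal these $b_i$ with probability $q^{-h}$. So with probability at least $\tau$, the choice $(w,(v_i),(a_i))$ is on the list and all its slots are active. Conditioning on being on the list gives the uniform distribution on the list and can only increase this probability. This proves soundness.

By Lemma 5.1(b), with probability at least $3/4$, congestion below $h$ requires excess greater than
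$$\frac{m}{1600\,h^3q^{h+1}}\ge\frac{m}{h^{c_1h}},$$
where $c_1$ is an absolute constant. Take the largest $h$ with $h^{c_1h}\le\gamma$. Then $h=\Omega(\log\gamma/\log\log\gamma)$, and any approximation ratio below $h$ distinguishes the two cases. ■

## VI. Discussion

**Comparison with *SimPol* and randomized rounding:** Suppose 50% more congestion is acceptable. For arbitrary demands, the guaranteed excess falls from $m$ to less than $2m/3$. At granularity 50 we have $H\approx5.41$, and it falls below $0.073m$ in a network of any size. For these parameters, the Chernoff and union bound analysis of randomized rounding applies only when $m<\exp(H)<224$.

**The assumption $d_{\max}\le c_{\min}$:** Take $L=1$ in Corollary 4.3 and Theorem 5.2. Over all instances of granularity at least 1, the worst ratio $\mathrm{OPT}_{\lfloor m/\gamma\rfloor}/C^*$ is
$$(1+o(1))\,\frac{\ln\gamma}{\ln\ln\gamma}\qquad(\gamma\to\infty).$$
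The leading constant is therefore the same for directed and undirected networks.

**Relation to simulations:** Our bounds are worst-case statements, and we report no experiments. The large test instances of [18] have granularity of at most a few units, so Corollary 4.3 does not explain the savings observed there.

**Open Theory Problems:** The factor polynomial in $H$ between our bounds remains to be determined. Theorem 5.2 is weak when $\alpha-1$ is of order $L^{-1/2}$. Theorem 5.3 treats constant $\gamma$, and we do not claim that Theorem 4.4 is optimal when $\gamma$ grows with $m$.

## VII. Conclusion

Relaxing the congestion by a factor $\alpha$ turns the $k+m$ bound into exactly $k+\lceil m/\alpha\rceil-1$. For granularity $L\ge1$ and $\alpha$ bounded away from 1, the worst-case excess per edge equals the Chernoff bound $\exp(-H)$ up to factors polynomial in $H$. The same rounding method gives an approximation ratio that depends only on the number of edges per extra path allowed.

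## References

[1] M. Andrews, J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar, and L. Zhang. Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs. *Combinatorica*, 30, 2010.

[2] M. Andrews and L. Zhang. Hardness of the undirected congestion minimization problem. *Proc. ACM STOC*, 2005.

[3] D. Applegate and M. Thorup. Load optimal MPLS routing with $N+M$ labels. *Proc. IEEE INFOCOM*, 2003.

[4] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.

[5] G. Baier, E. Köhler, and M. Skutella. The $k$-splittable flow problem. *Algorithmica*, 42, 2005.

[6] N. Bansal. On a generalization of iterated and randomized rounding. *Proc. ACM STOC*, 2019. arXiv:1811.01597.

[7] N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. *Proc. ACM STOC*, 2017.

[8] O. Braun and G. Schmidt. Parallel processor scheduling with limited number of preemptions. *SIAM J. Comput.*, 32, 2003.

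[9] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar. Hardness of routing with congestion in directed graphs. *Proc. ACM STOC*, 2007.

[10] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45, 1998.

[11] D. G. Harris, T. Pensyl, A. Srinivasan, and K. Trinh. Dependent randomized rounding for clustering and partition systems with knapsack constraints. arXiv:1709.06995.

[12] N. J. A. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. *Proc. ACM-SIAM SODA*, 2014.

[13] N. Kumar and C. Swamy. Single-source minimum-cost unsplittable flow in general directed graphs. arXiv:2612.31717, 2026.

[14] A. Levy, H. Ramadas, and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. *Proc. IPCO*, 2017.

[15] J.-H. Lin and J. S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. *Proc. ACM STOC*, 1992.

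[16] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44, 2015.

[17] M. Martens and M. Skutella. Flows on few paths: Algorithms and lower bounds. *Networks*, 48, 2006.

[18] V. S. Mirrokni, M. Thottan, H. Uzunalioglu, and S. Paul. A simple polynomial time framework to reduce the number of paths in multi-path routing. See also *Proc. IEEE INFOCOM*, 2004.

[19] P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *J. Comput. System Sci.*, 37, 1988.

[20] P. Raghavan and C. D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7, 1987.

[21] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27, 1998.

## Appendix

### Running time of the rounding procedure (Subsection IV-A)

The upper bound in Theorem 3.1 uses only that $\ell_e(y^0)\le C^*c_e$. If $\alpha\ge m$, we run that method with $L\delta_e$ in place of $C^*c_e$. It gives excess zero, which proves Theorem 4.2 in this case. So assume $\alpha<m$.

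Let $N$ be the number of paths of $y^0$, and put
$$\varepsilon=\frac1{100(k+1)},\qquad z_0=\frac{\varepsilon}{24Nm^4},\qquad \zeta=\frac{\varepsilon z_0^2}{4N(N+m)},\qquad F(y)=\Psi(y)-\varepsilon\|y\|_2^2 .$$
We prove (7) at every iteration by induction. Since $\Psi(y^0)\le m$, we may assume $\Psi(y)\le2m$ at the current point.

*Direction.* The form (6) depends on $y$ through the coefficients $\Phi_e(y)^\theta\in[0,2m]$ and $(\alpha-1)/(1+(\alpha-1)f_{ej}(y))\in[0,m]$. Round them to a fixed nonnegative grid of inverse polynomial spacing, fine enough that the form changes by at most $\zeta$ when $\|u\|_1=1$.

Lemma 4.1 applies to the rounded form. Unless the procedure stops, this form is therefore not positive definite on the rational subspace of $U$ that preserves the tight loads. Symmetric Gaussian elimination finds a rational $u$ in that subspace, scaled to $\|u\|_1=1$, on which the rounded form is nonpositive. Thus $\Psi''(u)\le\zeta$. Compute the directional derivative $F'(u)$ to accuracy $\zeta$, and choose the sign of $u$ so that $F'(u)\le\zeta$.

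*Move.* Go to $y+zu$, where $z\le z_0$ is the largest value that stays in $\mathcal P$. We have $\sum_j|g_{ej}(u)|\le\alpha$. So, as a function of a complex variable $z$, the product $\prod_j(1+zg_{ej}(u))^\theta$ is analytic and has modulus at most $\mathrm e$ for $|z|<1/\alpha$. By Cauchy's estimates, its Taylor remainder after the quadratic term is at most $6(\alpha z)^3$ for $0\le z\le1/(2\alpha)$. Since $\|u\|_2^2\ge1/N$,
$$F(y+zu)-F(y)\le\zeta z+\frac{\zeta z^2}2-\frac{\varepsilon z^2}N+12m^4z^3\le\zeta-\frac{\varepsilon z^2}{2N}.$$

*Number of steps.* A step with $z=z_0$ decreases $F$ by at least $\varepsilon z_0^2/(4N)$. A shorter step makes a new path variable zero or a new edge tight, and both changes are permanent. So there are at most $N+m$ shorter steps, and together they increase $F$ by at most $(N+m)\zeta\le\varepsilon$. As $\|y\|_2^2\le k$, we get $\Psi(y)\le\Psi(y^0)+\varepsilon(k+1)$, which is (7). Also $F(y^0)\le m$ and $F\ge-\varepsilon k$, so there are $O(mN/(\varepsilon z_0^2))$ steps.

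*Bit length.* Because the coefficients were rounded, the bit length of $u$ is bounded by one fixed polynomial in the input size at every iteration. The step length is either $z_0$ or the solution of one constraint equation of $\mathcal P$. Each step therefore multiplies a common denominator of $y$ by an integer of polynomially bounded length. The total running time is polynomial. ■

### Proof of Lemma 5.1

*Proof:* Set
$$\lambda=\Bigl\lceil\frac{32qh}{\tau}\Bigr\rceil,\qquad \Lambda=\Bigl\lceil\frac{6n\lambda h}{\eta}\Bigr\rceil,\qquad g=\Lambda+1,\qquad K=10g\,(\lambda|Z|n^2)^g .$$

*Construction.* Make $K$ copies of each variable. These are the $k=K|Z|$ demands. Sample $M=\lambda k$ tests independently and uniformly from $\mathcal T$. In every slot, replace the variable by an independent uniform copy. Let $B$ be the bipartite multigraph between sampled tests and demands, with one edge per slot. Delete every test that lies on a cycle of $B$ of length at most $2g$, including cycles of length 2. From now on $B$ denotes the remaining graph.

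Give each demand its own *terminals* $s_j,t_j$. Give each surviving test $T$ its own *test edge* $T^-T^+$. The path $P(j,a)$ starts at $s_j$, traverses the edges of the tests with slot $(j,a)$ in sampling order, each from $T^-$ to $T^+$, and ends at $t_j$. Consecutive pieces are joined by new *connector* edges that belong to this path alone. This gives (a), and
$$m\le M+nM+qk\le3n\lambda k\le99\,qnh\,k/\tau.\tag{8}$$
We prove (b) for the undirected network. Orienting the edges along the canonical paths only removes routings.

*Random choices.* A cycle of length $2i$ is specified by $i$ distinct tests and two slots in each, and it requires $i$ independent coincidences between copies. The expected number of deleted tests is therefore at most $\sum_{i=1}^g(Mn^2/K)^i\le K/10$. With probability at least $0.9$, at most $k$ tests are deleted.

Consider a labeling $\sigma$ of at least $(1-\eta)k$ of the demands. It *hits* a sampled test if at least $h$ of its slots $(j,a)$ have $\sigma(j)=a$. The fractions $p(v,a)$ of copies of $v$ labeled $a$ are admissible. By soundness, each sampled test is hit independently with probability at least $\tau$.

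Since $\tau M\ge32qhk$, the Chernoff bound shows that fewer than $16qhk$ tests are hit with probability at most $\exp(-4qhk)$. There are at most $(q+1)^k\le\exp(qk)$ labelings. So, with probability at least $3/4$,
$$\text{every such }\sigma\text{ hits at least }15qhk\text{ surviving tests.}\tag{9}$$

Assume (9). Suppose a routing has all loads below $h$ and splits at most $\eta k/2$ demands. We derive a contradiction, which by (8) proves (b).

The total load is less than $mh$. Hence at most $mh/\Lambda\le\eta k/2$ unsplit demands use paths with more than $\Lambda$ edges. Call the other unsplit demands *short*. There are at least $(1-\eta)k$ of them.

*Short paths follow canonical paths.* Let $j$ be short, with path $P$, and let $\Theta_j$ be the union of its canonical paths. These paths are internally vertex-disjoint, because $B$ has no cycle of length 2. An *excursion* is a nontrivial subpath of $P$ with both ends in $\Theta_j$, and with no edge or inner vertex in $\Theta_j$. All edges at $s_j$ and $t_j$ lie in $\Theta_j$. So the ends of an excursion lie on the edges of tests $T,T'$ adjacent to $j$ in $B$.

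Map each test edge to its test and each terminal to its demand. Map each connector of a demand $j'$ to the corresponding walk of length at most 2 through $j'$. An excursion then becomes a walk of length at most $2\Lambda$ from $T$ to $T'$ in $B-j$. If $T\ne T'$, adding $j$ creates a cycle of length at most $2g$, which is impossible.

Thus every excursion joins the two ends of one test edge. Replacing each excursion by that edge gives a simple $s_j$–$t_j$ path in $\Theta_j$. This is a canonical path $P(j,\sigma(j))$, and it defines a labeling $\sigma$ of the short demands.

*Every excursion visits a terminal.* Suppose one does not. Contracting the test edges turns it into a nonempty closed trail of connectors between tests. This trail contains a cycle. The connectors between tests that belong to a single demand form disjoint paths, so the cycle involves at least two demands.

Cut the cycle into maximal arcs that each belong to one demand. This gives a closed walk $T_0,j_1,T_1,\dots,j_i,T_i=T_0$ in $B$, with $2\le i\le\Lambda$, in which consecutive tests differ and consecutive demands differ. The walk never backtracks, so it contains a cycle of length at most $2\Lambda$. This is again impossible.

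*Counting.* At most $2qk$ edges are incident with terminals, and each carries fewer than $h$ short paths. Every excursion uses such an edge, and the excursions of one path are edge-disjoint. So there are fewer than $2qhk$ excursions in total.

On the other hand, consider a surviving test hit by $\sigma$. At least $h$ distinct short demands $j$ have its edge on $P(j,\sigma(j))$. Its load is below $h$, so one of them avoids the edge by an excursion. Different tests give different excursions. By (9) there are at least $15qhk$ excursions, a contradiction. ■
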